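\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,bm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\tr}{{\rm tr}\,}
\newcommand{\la}{\lambda}
\newcommand{\si}{\sigma}
\newcommand{\ep}{\varepsilon}
\newcommand{\bPsi}{\bm\Psi}
\newcommand{\bSi}{\bm\Sigma}
\newcommand{\bS}{\bm S}
\newcommand{\bU}{\bm U}
\newcommand{\bu}{\bm u}
\newcommand{\bx}{\bm x}
\newcommand{\bthh}{\widehat{\bm\theta}}
\newcommand{\one}{\mathbf 1}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Mc}{\mathcal M}
\newcommand{\Kc}{\mathcal K}
\newcommand{\Pc}{\mathcal P}
\newcommand{\Bc}{\mathcal B}
\newcommand{\Ec}{\mathcal E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}
\title{Beyond Eigenvalue Shrinkage: Optimal Prediction in a High-Dimensional Fay--Herriot Model under a Spectral Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
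\maketitle

\begin{abstract}
We study the multivariate Fay--Herriot model when the number of characteristics grows in proportion to the number of areas. The covariance matrix of the random effects is unknown, with bounded eigenvalues and a limiting spectrum. The sampling covariance matrices are multiples of the identity, with finitely many unequal levels. We construct a predictor, computable in polynomial time, from noncommutative polynomials in the sample covariance matrices of these levels. Under a condition on the spectrum, it attains the exact limiting minimax mean squared error of the problem in which the eigenvalues and regression coefficients are known. One sufficient condition is an explicit lower bound on the spectral density, valid for every ratio of dimension to number of areas. We also show that, whenever the limiting spectrum has at least three support points, the predictor is strictly better than bounded continuous eigenvalue shrinkage of any fixed positively weighted sample covariance matrix.
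\end{abstract}

\section{Introduction}

Small area estimation improves noisy survey estimates by pooling information through a model, and the area-level model of Fay and Herriot (1979) is its standard tool. Prasad and Rao (1990) evaluated the cost of estimating the variance of the random effects in this model. See Rao and Molina (2015) for a review.

\medskip
Fay (1987) extended the model to $k$ characteristics observed in $m$ areas, and its prediction theory was developed by Datta, Day and Basawa (1999) and Benavent and Morales (2016). Ito and Kubokawa (2018) left the covariance matrix $\bPsi$ of the random effects unrestricted. They approximated the mean squared error matrix (MSEM) of an empirical best linear unbiased predictor (EBLUP) for fixed $k$, and observed that more areas are needed as $k$ grows. They also asked whether improved precision matrix estimators of the type studied by Efron and Morris (1976) would give better predictors. Behind this question lies a more basic one: when $k$ is comparable to $m$, what is the best predictor, and can it be computed?

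\medskip
When all areas have the same sampling variance, one sample covariance matrix is sufficient, and invariance reduces the problem to modifying its eigenvalues. Optimal modifications were studied by Ledoit and P\'ech\'e (2011) and Ledoit and Wolf (2012), and for the Efron--Morris loss by Chakraborty and Xue (2026). Semerjian (2024) approached the related problem of denoising one symmetric matrix through low-degree polynomials. For unequal noise levels, Leeb and Romanov (2021), Hong, Yang, Fessler and Balzano (2023) and Zhang and Mondelli (2024) obtained optimality results for signals of bounded rank. In the Fay--Herriot model the rank is unrestricted and the noise levels are unequal. The likelihood then involves several sample covariance matrices which do not commute. The best equivariant rule is still the Bayes rule for uniformly distributed eigenvectors, as in Yekutieli, Xiang, Wallin and Bogdan (2026), but it is given by an integral over the orthogonal group involving all these matrices.

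\medskip
In this paper, we treat finitely many levels of sampling variance and let $m/k$ tend to a positive constant. Our predictor fits a noncommutative polynomial in the sample covariance matrices by minimizing an unbiased risk estimate. The main result is that it is asymptotically optimal among all equivariant predictors, including those which know the eigenvalues of $\bPsi$, under any one of three conditions. The first is an explicit lower bound on the limiting spectral density and places no restriction on $m/k$. The other two cover large $m/k$ for any atomless spectrum with density bounded away from zero on its convex hull, and small $m/k$ for any spectrum. We do not know whether these conditions can be removed. Without them, we still prove that the new predictor strictly improves on shrinking the eigenvalues of one pooled matrix, provided that the limiting spectrum has at least three support points.

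\medskip
Section \ref{sec:pred} defines the predictor, and Section \ref{sec:mse} bounds its limiting mean squared error. The matching lower bound is proved in Section \ref{sec:opt}. Section \ref{sec:comp} contains the comparison with eigenvalue shrinkage and some examples.

\medskip
Several of our tools are borrowed. Fitting a linear expansion by the risk estimate of Stein (1981) is the method of Blu and Luisier (2007), and amounts here to the score matching of Hyv\"arinen (2005). The limit of the fitted polynomial is an analogue of the conjugate variable of Voiculescu (1998), and the space in Section \ref{sec:mse} is a Fock space of the kind used by Shlyakhtenko (1996). The relations (\ref{eqn:rel}) are a form of the ``lost abbey'' conditions for noncommutative functions in Kaliuzhnyi-Verbovetskyi and Vinnikov (2014). The new steps are to derive these relations for the Bayes rule and to prove that none of their solutions does better than polynomials.

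\section{Empirical Bayes Prediction by Matrix Polynomials}
\label{sec:pred}

The observations are
$$
\bm y_i=\bm\theta_i+\bm\ep_i,\qquad \bm\theta_i=\bm X_i\bm\beta+\bm v_i,\qquad i=1,\ldots,m,
$$
where $\bm v_i\sim\mathcal N_k(\bm0,\bPsi)$ and $\bm\ep_i\sim\mathcal N_k(\bm0,\bm D_i)$ are all independent. The $k\times s$ matrices $\bm X_i$ and the $\bm D_i$ are known. We let $k\to\infty$ and assume throughout:

\medskip
(H1)\ The areas form $q\ge2$ groups $I_1,\ldots,I_q$, and $\bm D_i=d_g\bm I_k$ for $i\in I_g$. The numbers $q$ and $0<d_1<\cdots<d_q$ are fixed, and $m_g=|I_g|$ satisfies $m_g/k\to\nu_g\in(0,\infty)$.

(H2)\ The eigenvalues of $\bPsi$ are uniformly bounded, and their empirical distribution converges weakly to a distribution $\mu$.

(H3)\ The stacked matrix of the $\bm X_i$ has rank $s=o(k^2)$.

\medskip\noindent
If $\bm D_i=\bm D/n_i$ with bounded sample sizes $n_i$, multiplying the data by $\bm D^{-1/2}$ gives covariance matrices of the form in (H1). We write $[\la_-,\la_+]$ for the smallest interval containing the support of $\mu$, and put $\mu(f)=\int f\,d\mu$, $\bar\la=\int\la\,d\mu$ and $\si_g(\la)=\la+d_g$. The letter $K$ denotes constants independent of $k$.

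\medskip
Let $\bu_i=\bm y_i-\bm X_i\bm\beta$, $\bSi_g=\bPsi+d_g\bm I_k$ and $\bm\xi_i=\bSi_g^{-1}\bu_i$ for $i\in I_g$. Then $E[\bm\theta_i\mid\bm y]=\bm y_i-d_g\bm\xi_i$. Any predictor can be written as $\bthh_i=\bm y_i-d_g\widehat{\bm\xi}_i$, and its mean squared error per characteristic in group $h$ is
\begin{equation}
R_h(\bthh;\bPsi)=\frac1{km_h}\sum_{i\in I_h}\tr{\rm MSEM}(\bthh_i)
=\frac{d_h}{k}\tr(\bPsi\bSi_h^{-1})+\frac{d_h^2}{km_h}\sum_{i\in I_h}E\|\widehat{\bm\xi}_i-\bm\xi_i\|^2.
\label{eqn:risk}
\end{equation}
Let $\bU=(u_{ji})$ have columns $\bu_1,\ldots,\bu_m$. Let $\bU_g$ and $\bm\Xi_g$ have columns $\bu_i$ and $\bm\xi_i$, $i\in I_g$, and put $\bS_g=\bU_g\bU_g^\top/m_g$. A tilde indicates that ordinary least squares residuals replace the $\bu_i$.

\medskip
For each word $\alpha=(g_1,\ldots,g_l)$ of length $0\le l\le n_k=\lceil\sqrt{\log k}\rceil$, define
$$
\bm F_\alpha=\widetilde\bS_{g_1}\cdots\widetilde\bS_{g_l}\widetilde\bU_h,\qquad
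\Gamma_{\alpha\alpha'}=\frac{\tr(\bm F_\alpha^\top\bm F_{\alpha'})}{km_h},\qquad
\widehat b_\alpha=\frac1{km_h}\sum_{i\in I_h}\sum_{j=1}^k\frac{\partial(\bm F_\alpha)_{ji}}{\partial y_{ji}}.
$$
The matrix polynomial (MP) predictor is $\bthh_i^{MP}=\bm y_i-d_h\widehat{\bm\xi}_i$, $i\in I_h$, where the $\widehat{\bm\xi}_i$ are the columns of
\begin{equation}
\widehat{\bm\Xi}_h=\sum_\alpha\widehat c_\alpha\bm F_\alpha,\qquad
\widehat{\bm c}=(\bm\Gamma+k^{-1}\bm I)^{-1}\widehat{\bm b}.
\label{eqn:MP}
\end{equation}
It uses no knowledge of $\mu$. There are $k^{o(1)}$ words and the derivatives follow from the product rule, so it is computable in polynomial time.

\begin{lem}
\label{lem:fit}
For every fixed real noncommutative polynomial $P$ in $q$ variables,
$$
E\|P(\widetilde\bS)\widetilde\bU_h-P(\bS)\bU_h\|_F^2=o(k^2),\qquad
E\|\widehat{\bm\Xi}_h-\bm\Xi_h\|_F^2\le E\|P(\bS)\bU_h-\bm\Xi_h\|_F^2+o(k^2).
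$$
\end{lem}

{\bf Proof}.\ \ Both $\bU$ and $\widetilde\bU$ are centered Gaussian with covariance at most $K\bm I_{km}$. Comparison with a matrix of independent entries shows that the $p$-th moments of their operator norms are at most $(K\sqrt k)^p$ for $1\le p\le k$. Their difference lies in a subspace of dimension $s$, so $E\|\widetilde\bU-\bU\|_F^4\le Ks^2$. Replacing the factors one at a time gives the first assertion.

Let $b_\alpha=\tr(\bm F_\alpha^\top\bm\Xi_h)/(km_h)$ and
$L(\bm c)=\|\sum_\alpha c_\alpha\bm F_\alpha-\bm\Xi_h\|_F^2/(km_h)+\|\bm c\|^2/k$.
Completing the square gives
$$
L(\widehat{\bm c})-\min_{\bm c}L(\bm c)=(\widehat{\bm b}-\bm b)^\top(\bm\Gamma+k^{-1}\bm I)^{-1}(\widehat{\bm b}-\bm b)\le k\|\widehat{\bm b}-\bm b\|^2.
$$
For a standard normal vector $\bm z$ and a polynomial vector field $\bm f$ of degree $p$,
$$
E(\bm z^\top\bm f-{\rm div}\,\bm f)^2\le E\|\bm f\|^2+E\|\nabla\bm f\|_F^2\le(p+1)E\|\bm f\|^2.
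$$
Since $E\|\bm F_\alpha\|_F^2\le K^{l+1}k^2$, we obtain $E(\widehat b_\alpha-b_\alpha)^2\le K^{l+1}k^{-2}$. Hence $kE\|\widehat{\bm b}-\bm b\|^2\le K^{n_k+1}/k\to0$. Evaluating $L$ at the coefficients of $P$ proves the second assertion.
\hfill$\Box$

\section{Limiting Mean Squared Error}
\label{sec:mse}

Fix a group $h$. We represent the limit of a statistic by an array $\phi=(\phi_n)_{n\ge0}$, where $\phi_n$ is a real function of $(\la_0,g_1,\la_1,\ldots,g_n,\la_n)$. Let $\Hc$ be the Hilbert space of arrays with norm
\begin{equation}
\|\phi\|^2=\sum_{n\ge0}\ \sum_{g_1,\ldots,g_n}\int\phi_n^2\,\Big\{\prod_{l=1}^n\frac{\si_{g_l}(\la_{l-1})\si_{g_l}(\la_l)}{\nu_{g_l}}\Big\}\si_h(\la_n)\,d\mu(\la_0)\cdots d\mu(\la_n).
\label{eqn:norm}
\end{equation}
Let $\one$ be the array with $\phi_0=1$ and all other components zero, and let $\Lambda$ be multiplication by $\la_0$. Define
$$
(\ell_g\phi)(\la_0,g_1,\la_1,\ldots)=\delta_{gg_1}\phi(\la_1,\ldots),\qquad
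(T_{\la,g}\phi)(\la_0,\ldots)=\phi(\la,g,\la_0,\ldots),
$$
with $(\ell_g\phi)_0=0$. The operator $\ell_g$ is bounded, and $T_{\la,g}\phi\in\Hc$ for $\mu$-almost every $\la$. For continuous $f$,
\begin{equation}
\ip{f(\Lambda)\ell_g\phi}{\psi}=\frac1{\nu_g}\int f(\la)\si_g(\la)\ip{\si_g(\Lambda)\phi}{T_{\la,g}\psi}\,d\mu(\la).
\label{eqn:adj}
\end{equation}

Put $V_g=\si_g(\Lambda)+\ell_g$. Let $\Pc_n$ be the span of the arrays $V_{g_1}\cdots V_{g_l}\one$ with $0\le l\le n$, let $\Pc=\bigcup_n\Pc_n$, and let $\Mc$ be the closure of $\Pc$. Since $T_{\la,g}\one=0$ and $T_{\la,g}V_{g'}\phi=\si_{g'}(\la)T_{\la,g}\phi+\delta_{gg'}\phi$, we have
\begin{equation}
T_{\la,g}\Pc_n\subset\Pc_{n-1},\qquad\Pc_{-1}=\{0\}.
\label{eqn:lower}
\end{equation}
Finally, let $\chi=\si_h(\Lambda)^{-1}\one$ and
\begin{equation}
R_h^*=\int\frac{d_h\la}{\la+d_h}\,d\mu(\la)+d_h^2\inf_{\phi\in\Pc}\|\phi-\chi\|^2.
\label{eqn:Rstar}
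\end{equation}
The infimum is the decreasing limit of the finite least squares problems over $\Pc_n$.

\begin{thm}
\label{thm:upper}
Under {\rm(H1)--(H3)}, $\limsup_{k\to\infty}R_h(\bthh^{MP};\bPsi)\le R_h^*$ for every group $h$.
\end{thm}

To relate arrays to statistics, take coordinates in which $\bPsi={\rm diag}(\psi_1,\ldots,\psi_k)$, and fix $i\in I_h$. A {\it path} is a sequence $j_0,i_1,j_1,\ldots,i_n,j_n,i$ of distinct characteristics and distinct areas. Call an array {\it elementary} if it has finitely many nonzero components, each continuous on $[0,\infty)^{n+1}$. For such an array define $\bm J(\phi)\in\mathbb R^k$ by
$$
\bm J(\phi)_{j_0}=\sum_{\text{paths from }j_0}\phi_n(\psi_{j_0},g_1,\ldots,g_n,\psi_{j_n})\Big\{\prod_{l=1}^n\frac{u_{j_{l-1}i_l}u_{j_li_l}}{m_{g_l}}\Big\}u_{j_ni},
$$
where $g_l$ is the group of $i_l$. Thus $\bm J(\one)=\bu_i$, $\bm J(\chi)=\bm\xi_i$ and $f(\bPsi)\bm J(\phi)=\bm J(f(\Lambda)\phi)$. Different paths give orthogonal monomials, so
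\begin{equation}
k^{-1}E[\bm J(\phi)^\top\bm J(\phi')]\to\ip{\phi}{\phi'}.
\label{eqn:iso}
\end{equation}

\begin{lem}
\label{lem:paths}
Let $\bar T_g=\nu_g^{-1}\int\si_g(\la)T_{\la,g}\,d\mu(\la)$ and
$$
W_g\phi=V_g(\phi+\bar T_g\phi)+\delta_{gh}\nu_h^{-1}\mu(\si_h\phi_0)\one.
$$

{\rm(1)}\ For every polynomial $P$ and elementary $\phi$, $E\|P(\bS)\bm J(\phi)-\bm J(P(W)\phi)\|^2=o(k)$.

{\rm(2)}\ The arrays $P(W)\one$ form exactly the space $\Pc$, and $W_g\Pc=V_g\Pc$ for $g\ne h$.
\end{lem}

{\bf Proof}.\ \ Multiplying $\bm J(\phi)$ by $\bU_g^\top$ attaches an initial area $i'\in I_g$ to every path. The resulting terms are of three kinds.
\begin{enumerate}
\item If $i'$ is not on the path, no index is repeated and the coefficient remains $\phi$.
\item If $i'$ is the area following $j_0$, the factor $u_{j_0i'}^2$ appears. Replace it by its mean $\si_g(\psi_{j_0})$ and sum over $j_0$. For $n\ge1$ this produces terms of the first kind with coefficient $\bar T_g\phi+o(1)$, uniformly in the indices. For $n=0$, which requires $g=h$, it produces $k\{\mu(\si_h\phi_0)+o(1)\}$ in coordinate $i$.
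\item There remain the centered squares from the second case and the terms in which $i'$ occurs later on the path. Each is a product of Hermite polynomials in distinct entries of $\bU$, and each product arises a bounded number of times. These terms have one free index fewer than those of the first kind. By orthogonality, their sum has expected squared norm $O(k)$, whereas the scale of $E\|\bU_g^\top\bm J(\phi)\|^2$ is $k^2$.
\end{enumerate}
Put $\phi'=\phi+\bar T_g\phi$. Multiplication by $\bU_g/m_g$ now attaches an initial characteristic $j$, and the same division applies. A new $j$ gives $\bm J(\ell_g\phi')$, the mean of the square gives $\bm J(\si_g(\Lambda)\phi')$ asymptotically, and the other terms are negligible. The extra term in coordinate $i$ gives $\{\nu_h^{-1}\mu(\si_h\phi_0)+o(1)\}\bu_i$.

All errors are Gaussian polynomials of bounded degree, so their $L^4$ norms are bounded by a constant times their $L^2$ norms. They therefore remain negligible after multiplication by $\bU_g/\sqrt k$ or its transpose. This proves (1) for $P(\bS)=\bS_g$, and then for every $P$ by induction.

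By (\ref{eqn:lower}), $W_g-V_g$ maps $\Pc_n$ into itself and $1+\bar T_g$ is a bijection of $\Pc_n$. Assertion (2) follows by induction on $n$.
\hfill$\Box$

\medskip
{\bf Proof of Theorem \ref{thm:upper}}.\ \ Every $\phi\in\Pc$ equals $P(W)\one$ for some $P$. Lemma \ref{lem:paths} and (\ref{eqn:iso}) give $k^{-1}E\|P(\bS)\bu_i-\bm\xi_i\|^2\to\|\phi-\chi\|^2$, and the left side is the same for all $i\in I_h$. Apply Lemma \ref{lem:fit} and (\ref{eqn:risk}), and take the infimum over $\phi$.
\hfill$\Box$

\section{Lower Bound on the Mean Squared Error}
\label{sec:opt}

We say that $\mu$ has {\it density at least} $\rho$ if $\mu(I)\ge\rho|I|$ for every interval $I\subset[\la_-,\la_+]$. This allows atoms and other singular parts. Consider the following conditions.

\medskip
(C1)\ $\mu$ has density at least
\begin{equation}
\rho_0=\frac12\cdot\frac{\bar\la+d_1}{\la_-+d_1}\Big(\frac1{\la_-+d_1}-\frac1{\la_-+d_q}\Big).
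\label{eqn:floor}
\end{equation}

(C2)\ $\mu$ has no atoms and has density at least some $\rho>0$, and $\sum_g\nu_g\ge\nu_0$. The finite threshold $\nu_0$, obtained in the proof, depends only on $\mu$, $d_1$ and $d_q$.

(C3)\ $(\la_+-\la_-)^2\sum_g\nu_g/(\la_-+d_g)^2\le1$.

\medskip\noindent
Condition (C1) does not involve $\nu_1,\ldots,\nu_q$.

\begin{thm}
\label{thm:main}
Assume {\rm(H1)--(H3)} and one of {\rm(C1)--(C3)}. For every group $h$ and every sequence of predictors $\bthh$, which may depend on $\bm\beta$ and on the eigenvalues of $\bPsi$,
$$
\liminf_{k\to\infty}\int R_h(\bthh;\bm O\bPsi\bm O^\top)\,d\bm O\ge R_h^*,
$$
where $d\bm O$ is the Haar probability on the orthogonal group. Consequently,
$$
\lim_{k\to\infty}\ \inf_{\bthh}\ \sup_{\bm O}R_h(\bthh;\bm O\bPsi\bm O^\top)
=\lim_{k\to\infty}\ \sup_{\bm O}R_h(\bthh^{MP};\bm O\bPsi\bm O^\top)=R_h^*.
$$
\end{thm}

An equivariant predictor, that is, one with $\widehat{\bm\xi}_i(\bm O\bU)=\bm O\widehat{\bm\xi}_i(\bU)$, has risk independent of $\bm O$. For such predictors the lower bound holds at $\bPsi$ itself.

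\medskip
The first step of the proof identifies a constraint imposed by not knowing the eigenvectors. Let $\Ec$ be the space of $\phi\in\Hc$ such that, almost everywhere and at every position in the argument,
\begin{equation}
(\la-\la')\sum_{g=1}^q\phi(\ldots,\la,g,\la',\ldots)=\phi(\ldots,\la,\ldots)-\phi(\ldots,\la',\ldots).
\label{eqn:rel}
\end{equation}
The omitted arguments, which may be empty, are the same in all three terms.

\begin{lem}
\label{lem:bayes}
Under {\rm(H1)} and {\rm(H2)}, let $\bm F(\bU)$ be the posterior mean of $\bm\xi_i$, $i\in I_h$, when the covariance matrix is $\bm O\bPsi\bm O^\top$ and $\bm O$ has the Haar prior. Then
$$
\liminf_{k\to\infty}k^{-1}E\|\bm F-\bm\xi_i\|^2\ge\inf_{\phi\in\Ec}\|\phi-\chi\|^2.
$$
\end{lem}

{\bf Proof}.\ \ The rule $\bm F$ is equivariant, so we may compute its risk at the diagonal $\bPsi$. It satisfies $\|\bm F\|\le\|\bu_i\|/d_1$. It is smooth, and its derivatives have polynomial growth because they are polynomials in posterior moments of polynomials in $\bU$ with bounded coefficients. Write $\partial_{ji}=\partial/\partial u_{ji}$ and $\mathcal D^g_{jj'}=\sum_{i'\in I_g}\partial_{ji'}\partial_{j'i'}$. For distinct $j_0,\ldots,j_n$, define
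$$
\phi_n^{(k)}(j_0,g_1,\ldots,g_n,j_n)=E\big[\mathcal D^{g_1}_{j_0j_1}\cdots\mathcal D^{g_n}_{j_{n-1}j_n}\partial_{j_ni}F_{j_0}\big].
$$

We first show that (\ref{eqn:rel}) holds exactly for these coefficients. Let $j=j_{l-1}$ and $j'=j_l$. In the expression inside the expectation, delete $\mathcal D^{g_l}_{jj'}$, and replace the remaining occurrence of $j$ by $a$ and that of $j'$ by $b$. Call the result $G_{ab}$, where $a,b\in\{j,j'\}$. By equivariance, $G$ transforms as a two-index tensor under rotations in the $(j,j')$ plane. For the generator $\mathcal R_{jj'}=\sum_{i'}(u_{ji'}\partial_{j'i'}-u_{j'i'}\partial_{ji'})$, this means that
\begin{equation}
\mathcal R_{jj'}G_{jj'}=G_{jj}-G_{j'j'}.
\label{eqn:rot}
\end{equation}
The variances of $u_{ji'}$ and $u_{j'i'}$ differ by $\psi_j-\psi_{j'}$ in every area. Stein's identity therefore turns the expectation of (\ref{eqn:rot}) into
$$
(\psi_j-\psi_{j'})\sum_gE[\mathcal D^g_{jj'}G_{jj'}]=E[G_{jj}]-E[G_{j'j'}],
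$$
which is the required relation.

Next we bound the coefficients. For a multi-index $\gamma$, let $v^\gamma$ be the corresponding product of variances. Parseval's identity for Hermite expansions reads
\begin{equation}
E[F_j^2]=\sum_\gamma(E[\partial^\gamma F_j])^2v^\gamma/\gamma!.
\label{eqn:parseval}
\end{equation}
Expand $\phi_n^{(k)}$ as a sum over areas $i_1,\ldots,i_n$. Write it as $\phi_n'+\phi_n''$, where $\phi_n'$ contains the terms with $i_1,\ldots,i_n,i$ distinct. Let $\|\cdot\|_k$ be the norm (\ref{eqn:norm}), with integration replaced by $k^{-n-1}$ times summation over distinct $j_0,\ldots,j_n$.

There are at most $\prod_lm_{g_l}$ terms in $\phi_n'$, and different paths from $j_0$ have different multi-indices. The Cauchy--Schwarz inequality and (\ref{eqn:parseval}), applied to $\bm F-\bm\xi_i$, give for each fixed $N$
$$
\sum_{n\le N}\|\phi_n'-\chi_n\|_k^2\le\{1+o(1)\}\,k^{-1}E\|\bm F-\bm\xi_i\|^2.
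$$
In $\phi_n''$ there are only $O(k^{n-1})$ terms. For fixed $n$, both $\gamma!$ and the number of index sequences giving one $\gamma$ are bounded. The same argument thus yields $\|\phi_n''\|_k^2=O(k^{-1})$.

Take a subsequence attaining the lower limit. Pass to a further subsequence along which the inner products of each $\phi_n^{(k)}$ with all continuous functions converge. The bounds above show that the limits are represented by square integrable functions $\phi_n$, and that $\sum_{n\le N}\|\phi_n-\chi_n\|^2$ is at most the lower limit for every $N$. Testing the exact relations against products of continuous functions shows that $\phi$ satisfies (\ref{eqn:rel}). Hence $\phi\in\Ec$.
\hfill$\Box$

\medskip
We must now show that no element of $\Ec$ is closer to $\chi$ than $\Mc$ is. Let $\Bc$ be the closed span of $\Lambda^j\Mc$, $j\ge0$, so that $\chi\in\Bc$. Let $\Kc=\Bc\ominus\Mc$, and let $\Pi$ be the orthogonal projection of $\Hc$ onto $\Kc$. Then
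\begin{equation}
\inf_{\phi\in\Pc}\|\phi-\chi\|=\|\Pi\chi\|.
\label{eqn:dist}
\end{equation}
The space $\Bc$ reduces the self-adjoint operator $\Lambda$. On $\Bc=\Mc\oplus\Kc$, write
$$
\Lambda=\begin{pmatrix}A&C^*\\C&B\end{pmatrix},\qquad Z_g=B-C(A+d_g)^{-1}C^*.
$$
By the Schur complement formula, $(Z_g+d_g)^{-1}$ is the compression of $\si_g(\Lambda)^{-1}$ to $\Kc$. Together with the definition, this gives
\begin{equation}
\la_-\le Z_1\le\cdots\le Z_q\le\la_+.
\label{eqn:order}
\end{equation}

\begin{lem}
\label{lem:schur}
{\rm(1)}\ For every $g$, $\Pi(\Lambda+\ell_g)=Z_g\Pi$ on $\Hc$.

{\rm(2)}\ For $x_1,\ldots,x_q\in\Mc$, $\zeta\in\Kc$ and positive continuous $f$,
$$
\Big\langle C\sum_gx_g,\zeta\Big\rangle^2\le\ip{\zeta}{f(\Lambda)^{-1}\zeta}\sum_g\frac{\mu(f\si_g)}{\nu_g}\ip{x_g}{(A+d_g)x_g}.
$$
In particular, $C^*C\le N(A)^{-1}$, where $N(x)=\sum_g\nu_g/\{(\bar\la+d_g)(x+d_g)\}$.
\end{lem}

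{\bf Proof}.\ \ Project $\phi\in\Hc$ onto $\Mc$ in the equivalent inner product $\ip{\cdot}{\si_g(\Lambda)\,\cdot}$. This gives $\phi=x+e$ with $x\in\Mc$ and $\si_g(\Lambda)e\perp\Mc$. Both sides of (1) vanish on $x$, because $V_g\Mc\subset\Mc$. By (\ref{eqn:adj}) and (\ref{eqn:lower}), $\ell_ge$ is orthogonal to every $\Lambda^j\Pc$, so $\Pi\ell_ge=0$. The projection $(e_1,e_2)$ of $e$ onto $\Mc\oplus\Kc$ satisfies $(A+d_g)e_1+C^*e_2=0$. Hence $\Pi\Lambda e=Ce_1+Be_2=Z_ge_2$, proving (1).

For (2), $\Pi V_gx_g=0$ gives $Cx_g=-\Pi\ell_gx_g$. By (\ref{eqn:adj}), the sum on the right side of (2) equals $\|f(\Lambda)^{1/2}\sum_g\ell_gx_g\|^2$. The inequality thus follows from Cauchy--Schwarz. For the last assertion, take $f=1$ and $x_g=\nu_g(\bar\la+d_g)^{-1}(A+d_g)^{-1}N(A)^{-1}x$, whose sum is $x$.
\hfill$\Box$

\medskip
{\bf Proof of Theorem \ref{thm:main}}.\ \ Put
$$
\omega_g=\frac{\nu_g}{(\la_-+d_g)^2},\qquad\omega=\sum_g\omega_g,\qquad\bar Z=\frac1\omega\sum_g\omega_gZ_g.
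$$
Suppose that $Q(\la)$ is a continuous family of positive invertible operators on $\Kc$ with
\begin{equation}
Q(\la)\ge\sum_g\omega_g(Z_g-\la)^2\quad(\la_-\le\la\le\la_+),\qquad\int Q(\la)^{-1}d\mu(\la)\ge1.
\label{eqn:cert}
\end{equation}
We first deduce the theorem from (\ref{eqn:cert}), and then construct $Q$.

Let $\phi\in\Ec$. The relations (\ref{eqn:rel}) at the first position state that, for almost every $\la$,
$$
\phi=\phi_0(\la)\one+\sum_g(\Lambda+\ell_g-\la)T_{\la,g}\phi.
$$
Those at later positions state that $T_{\la,g}\phi\in\Ec$. Lemma \ref{lem:schur} (1) gives
$$
\Pi\phi=\sum_g(Z_g-\la)\Pi T_{\la,g}\phi.
$$
Take the inner product with $Q(\la)^{-1}\Pi\phi$, and use Cauchy--Schwarz and the first part of (\ref{eqn:cert}). We get
$$
\ip{\Pi\phi}{Q(\la)^{-1}\Pi\phi}\le\sum_g\omega_g^{-1}\|\Pi T_{\la,g}\phi\|^2.
$$
Integrating and using the second part of (\ref{eqn:cert}) yields
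$$
\|\Pi\phi\|^2\le\sum_g\omega_g^{-1}\int\|\Pi T_{\la,g}\phi\|^2d\mu(\la).
$$
Apply this inequality $n$ times, and then use $\|\Pi\|\le1$. Since $\omega_g^{-1}\le\si_g(\la)\si_g(\la')/\nu_g$ on the support of $\mu$, comparison with (\ref{eqn:norm}) gives
$$
\|\Pi\phi\|^2\le\sum_{n'\ge n}\|\phi_{n'}\|^2\longrightarrow0.
$$
Thus $\Pi\phi=0$, and $\|\phi-\chi\|\ge\|\Pi\chi\|$ for every $\phi\in\Ec$.

The rule in Lemma \ref{lem:bayes} minimizes the Haar average of the risk. The lower bound therefore follows from that lemma, (\ref{eqn:risk}) and (\ref{eqn:dist}). The two limits follow because Theorem \ref{thm:upper} applies to every sequence $\bm O\bPsi\bm O^\top$.

It remains to verify (\ref{eqn:cert}). Under (C3), we can take $Q=1$ by (\ref{eqn:order}). This includes the case $\la_-=\la_+$, so assume $\la_-<\la_+$ from now on. We use the identity
\begin{equation}
\sum_g\omega_g(Z_g-\la)^2=\omega(\bar Z-\la)^2+\sum_g\omega_g(Z_g-\bar Z)^2.
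\label{eqn:split}
\end{equation}
If $\mu$ has density at least $\rho$ and $0<r\le(\la_+-\la_-)/2$, the spectral theorem and (\ref{eqn:order}) also give
\begin{equation}
\int\{(\bar Z-\la)^2+r^2\}^{-1}d\mu(\la)\ge\frac\rho r\arctan\frac{\la_+-\la_-}r\ge\frac\rho r.
\label{eqn:poisson}
\end{equation}

Assume (C1), and put $\Delta(x)=(x+d_1)^{-1}-(x+d_q)^{-1}$. Then $Z_q-Z_1=C\Delta(A)C^*$. The ratio $N/\Delta$ is increasing on $[0,\infty)$, since each function $(x+d_1)(x+d_q)/(x+d_g)$ is increasing. By Lemma \ref{lem:schur} (2) and (\ref{eqn:order}),
$$
\|Z_q-Z_1\|\le2r,\qquad r=\frac12\min\Big\{\frac{\Delta(\la_-)}{N(\la_-)},\ \la_+-\la_-\Big\}.
$$
Every $Z_g$ is then within distance $r$ of $(Z_1+Z_q)/2$. Replacing $\bar Z$ by this midpoint can only increase the last sum in (\ref{eqn:split}), so that sum is at most $\omega r^2$. Take $Q(\la)=\omega\{(\bar Z-\la)^2+r^2\}$. Since $\omega/N(\la_-)\le(\bar\la+d_1)/(\la_-+d_1)$, we have $\omega r\le\rho_0$. Now (\ref{eqn:poisson}) proves (\ref{eqn:cert}).

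Finally assume (C2), with $\nu_0\ge1$, and put $t=1/\sum_g\nu_g$. In this paragraph constants depend only on $\la_\pm$, $d_1$ and $d_q$. Since $\mu$ has no atoms,
$$
\ep_t=\sup_\la\int\frac{t}{(x-\la)^2+t}\,d\mu(x)\longrightarrow0\qquad(t\to0).
$$
We have $\|C\|^2\le Kt$ and hence $\|B-\bar Z\|\le Kt$. For $f(x)=\{(x-\la)^2+t\}^{-1}$ and $\zeta\in\Kc$,
$$
\ip{\zeta}{f(\Lambda)^{-1}\zeta}=\|(B-\la)\zeta\|^2+\|C^*\zeta\|^2+t\|\zeta\|^2\le K\ip{\zeta}{\{(\bar Z-\la)^2+t\}\zeta}.
$$
Lemma \ref{lem:schur} (2) with $x_g=t\nu_gx$ now gives $CC^*\le K\ep_t\{(\bar Z-\la)^2+t\}$. Each $Z_g-\bar Z$ has the form $CHC^*$ with $H$ self-adjoint and $\|H\|\le K$, so its square is at most $KtCC^*$. By (\ref{eqn:split}), we may take
$$
Q(\la)=Kt^{-1}\{(\bar Z-\la)^2+t^2\ep_t\}.
$$
For small $t$, (\ref{eqn:poisson}) gives $\int Q^{-1}d\mu\ge\rho/(K\sqrt{\ep_t})\ge1$. This determines $\nu_0$ and completes the proof.
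\hfill$\Box$

\section{Comparison and Examples}
\label{sec:comp}

\subsection{Comparison with eigenvalue shrinkage}

For fixed positive weights $w_g$, let $\bS_w=\sum_gw_g\bS_g$. Consider the predictors
\begin{equation}
\bthh_i^{w,f}=\bm y_i-d_hf_h(\widetilde\bS_w)\widetilde\bu_i,\qquad i\in I_h,
\label{eqn:spec}
\end{equation}
with bounded continuous functions $f_1,\ldots,f_q$. They include the EBLUPs based on least squares residuals and an estimator $\eta(\widetilde\bS_w)$ of $\bPsi$, where $\eta\ge0$ is continuous. For constant group proportions $w_g=m_g/m$, the truncated Prasad--Rao estimator of Ito and Kubokawa (2018) corresponds to $\eta(x)=\max(0,x-\sum_gw_gd_g)$.

\begin{thm}
\label{thm:gap}
Assume {\rm(H1)--(H3)} and that the support of $\mu$ has at least three points. For every positive weight vector $w$, there is $\gamma>0$ such that, for all bounded continuous $f_1,\ldots,f_q$,
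$$
\lim_{k\to\infty}\sum_hR_h(\bthh^{w,f};\bPsi)\ge\sum_hR_h^*+\gamma.
$$
Moreover, the limiting risk in each group $h$ is at least $R_h^*$.
\end{thm}

{\bf Proof}.\ \ The norm of $\widetilde\bS_w$ is bounded outside an event of exponentially small probability. Uniform approximation therefore reduces the assertions to polynomials $f_h$. By Lemmas \ref{lem:fit} and \ref{lem:paths}, the limiting risk in group $h$ then exists. By Pythagoras' theorem, it exceeds $R_h^*$ by $d_h^2$ times the squared distance between the array of $f_h(\bS_w)\bu_i$ and the projection of $\chi$ onto $\Mc$. If there is no gap, then for every $\ep>0$ we can choose polynomials for which all these distances are at most $\ep$.

Let $\bm M$ be a polynomial in the $\bS_g$ and continuous functions of $\bPsi$. Then $k^{-1}\tr\bm M$ converges in $L^2$ to a constant $\tau(\bm M)$. Indeed, its mean converges by Lemma \ref{lem:paths} and (H2), and its variance tends to zero by the Gaussian Poincar\'e inequality. The orthogonality of the projection implies, for every polynomial $\bm P=P(\bS)$ and every $g$,
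\begin{equation}
\big|\tau\big(\bm P^\top\{f_g(\bS_w)-\bSi_g^{-1}\}\bS_g\big)\big|\le K\ep\,\tau(\bm P^\top\bm P)^{1/2}.
\label{eqn:normal}
\end{equation}
Here and below, constants do not depend on $\ep$ or on the $f_g$, and $K$ does not depend on $P$.

Consider the skew-symmetric matrix $\bm H=\sum_g\nu_g[f_g(\bS_w),\bS_g]$, where $[\cdot,\cdot]$ is the commutator. It is equivariant under conjugation. Stein's identity and the rotation rule (\ref{eqn:rot}) give
$$
\sum_gm_gE\,\tr(\bm H^\top\bSi_g^{-1}\bS_g)=-\frac12\sum_{j\ne j'}E[\mathcal R_{jj'}H_{jj'}]=0.
$$
Hence $\tau(\bm H^\top\bm H)=2\sum_g\nu_g\tau(\bm H^\top\{f_g(\bS_w)-\bSi_g^{-1}\}\bS_g)$. By (\ref{eqn:normal}),
\begin{equation}
\tau(\bm H^\top\bm H)^{1/2}\le K\ep.
\label{eqn:small}
\end{equation}

Next we differentiate along rotations which preserve $\bS_w$. Put $\bx_i=(w_g/m_g)^{1/2}\bu_i$ for $i\in I_g$, and define
$$
c_g=\nu_g/w_g,\qquad\bm N=c_1f_1(\bS_w)-c_2f_2(\bS_w),\qquad e(\la)=\frac{c_1}{\si_1(\la)}-\frac{c_2}{\si_2(\la)}.
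$$
For $i\in I_1$ and $i'\in I_2$, let $\mathcal L=\bx_{i'}^\top\nabla_{\bx_i}-\bx_i^\top\nabla_{\bx_{i'}}$. Then $\mathcal L\bS_w=\bm0$ and $\mathcal L\bm H=[\bm N,\bx_i\bx_{i'}^\top+\bx_{i'}\bx_i^\top]$. For $\varphi=\bx_i^\top\bm P\bm H\bx_{i'}$, integration by parts gives
$$
E[\mathcal L\varphi]=E\Big[\varphi\,\bx_{i'}^\top\Big(\frac{m_1}{w_1}\bSi_1^{-1}-\frac{m_2}{w_2}\bSi_2^{-1}\Big)\bx_i\Big].
$$
Sum over $i$ and $i'$, divide by $k^2$, and let $k\to\infty$. The term in which $\mathcal L$ acts on $\bm H$ consists of two products of traces and two single traces of order $k$. Its limit is
$$
w_1w_2\{\tau(\bm P\bm N\bS_1)\tau(\bS_2)-\tau(\bm P\bS_1)\tau(\bm N\bS_2)\}.
$$
Every other term, on either side, tends to a constant times some $\tau(\bm M\bm H)$. Neither the constant nor $\bm M$ involves the $f_g$. By (\ref{eqn:small}),
$$
|\tau(\bm P(\bm N-c)\bS_1)|\le K_P\ep,\qquad c=\tau(\bm N\bS_2)/\tau(\bS_2).
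$$

Replace $\bm P$ by $\bm P\bS_2$. Apply (\ref{eqn:normal}) with $g=1$ to the term containing $f_1$, and, after transposition, with $g=2$ to the term containing $f_2$. This gives
$$
|\tau(\bm P\bS_2\{e(\bPsi)-c\}\bS_1)|\le K_P\ep.
$$
Since $\tau(\bS_2\bS_1)>0$, the choice $P=1$ shows that $c$ tends to some $c_0$ as $\ep\to0$. Thus $\tau(\bm P\bS_2\{e(\bPsi)-c_0\}\bS_1)=0$ for all $P$.

In the space $\Hc$ for $h=1$, this says that $\{e(\Lambda)-c_0\}\one$ is orthogonal to $W_2\Pc=V_2\Pc$. Testing against $V_2^j\one$ gives $\int(e-c_0)\si_2^j\si_1\,d\mu=0$ for all $j\ge1$. Hence $e=c_0$ on the support of $\mu$. However, $c_1\si_2-c_2\si_1-c_0\si_1\si_2$ is a polynomial of degree at most two which does not vanish at $-d_1$. It cannot have three zeros, and this contradiction proves the theorem.
\hfill$\Box$

\subsection{Illustrative examples}

Ito and Kubokawa (2018) used five groups, with sampling variances (a) $0.3,0.4,0.5,0.6,0.7$ or (b) $0.2,0.4,0.5,0.6,2.0$. Let $\mu$ be uniform on $[0.5,1.5]$, so that its density is one. The threshold (\ref{eqn:floor}) is below $0.34$ for pattern (a) and below $0.89$ for pattern (b). In both cases the MP predictor is asymptotically optimal for all positive $\nu_1,\ldots,\nu_5$, and no predictor of the form (\ref{eqn:spec}) is optimal. For pattern (a), the threshold remains below $0.47$ for every distribution with $[\la_-,\la_+]=[0.5,1.5]$. The conclusion therefore persists when half of $\mu$ is uniform and the other half is arbitrary on this interval.

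\medskip
Condition (C1) also permits arbitrarily unequal sampling variances. If $\la_->0$, then $\rho_0\le\bar\la/(2\la_-^2)$ for every choice of the $d_g$. Hence, if $\mu$ is uniform on $[\la_-,\la_+]$ with $\la_-<\la_+\le\sqrt5\,\la_-$, Theorems \ref{thm:main} and \ref{thm:gap} hold for every design satisfying (H1) and (H3).

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Benavent, R. and Morales, D. (2016). Multivariate Fay--Herriot models for small area estimation. {\it Comput. Statist. Data Anal.}, {\bf 94}, 372--390.
\item Blu, T. and Luisier, F. (2007). The SURE-LET approach to image denoising. {\it IEEE Trans. Image Process.}, {\bf 16}, 2778--2786.
\item Chakraborty, A. and Xue, F. (2026). Empirical Bayes data integration for multi-response regression. arXiv:2602.13538.
\item Datta, G. S., Day, B. and Basawa, I. (1999). Empirical best linear unbiased and empirical Bayes prediction in multivariate small area estimation. {\it J. Statist. Plann. Inference}, {\bf 75}, 269--279.
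\item Efron, B. and Morris, C. (1976). Multivariate empirical Bayes and estimation of covariance matrices. {\it Ann. Statist.}, {\bf 4}, 22--32.
\item Fay, R. E. (1987). Application of multivariate regression to small domain estimation. In {\it Small Area Statistics}, 91--102. Wiley.
\item Fay, R. E. and Herriot, R. A. (1979). Estimates of income for small places: an application of James--Stein procedures to census data. {\it J. Amer. Statist. Assoc.}, {\bf 74}, 269--277.
\item Hong, D., Yang, F., Fessler, J. A. and Balzano, L. (2023). Optimally weighted PCA for high-dimensional heteroscedastic data. {\it SIAM J. Math. Data Sci.}, {\bf 5}, 222--250.
\item Hyv\"arinen, A. (2005). Estimation of non-normalized statistical models by score matching. {\it J. Mach. Learn. Res.}, {\bf 6}, 695--709.
\item Ito, T. and Kubokawa, T. (2018). On measuring the variability of small area estimators in a multivariate Fay--Herriot model. arXiv:1804.09941.
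\item Kaliuzhnyi-Verbovetskyi, D. S. and Vinnikov, V. (2014). {\it Foundations of Free Noncommutative Function Theory}. American Mathematical Society.
\item Ledoit, O. and P\'ech\'e, S. (2011). Eigenvectors of some large sample covariance matrix ensembles. {\it Probab. Theory Related Fields}, {\bf 151}, 233--264.
\item Ledoit, O. and Wolf, M. (2012). Nonlinear shrinkage estimation of large-dimensional covariance matrices. {\it Ann. Statist.}, {\bf 40}, 1024--1060.
\item Leeb, W. and Romanov, E. (2021). Optimal spectral shrinkage and PCA with heteroscedastic noise. {\it IEEE Trans. Inform. Theory}, {\bf 67}, 3009--3037.
\item Prasad, N. G. N. and Rao, J. N. K. (1990). The estimation of the mean squared error of small-area estimators. {\it J. Amer. Statist. Assoc.}, {\bf 85}, 163--171.
\item Rao, J. N. K. and Molina, I. (2015). {\it Small Area Estimation}, 2nd ed. Wiley.
\item Semerjian, G. (2024). Matrix denoising: Bayes-optimal estimators via low-degree polynomials. {\it J. Stat. Phys.}, {\bf 191}, 139.
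\item Shlyakhtenko, D. (1996). Random Gaussian band matrices and freeness with amalgamation. {\it Int. Math. Res. Not.}, no. 20, 1013--1025.
\item Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. {\it Ann. Statist.}, {\bf 9}, 1135--1151.
\item Voiculescu, D. (1998). The analogues of entropy and of Fisher's information measure in free probability theory V. {\it Invent. Math.}, {\bf 132}, 189--227.
\item Yekutieli, D., Xiang, D., Wallin, J. and Bogdan, M. (2026). Hierarchical Bayesian estimation of covariance matrices. arXiv:2606.24751.
\item Zhang, Y. and Mondelli, M. (2024). Matrix denoising with doubly heteroscedastic noise: fundamental limits and optimal spectral methods. arXiv:2405.13912.
\end{list}
}

\end{document}
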